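# WORST-CASE PIVOT COUNTS ALONG THE NEWTON PATH FOR P-MATRICES WITH MINOR-CLOSED SPARSITY PATTERNS

Claude

*Autonomous unpublished manuscript*

Each iteration of Ralph's path search damped Newton's method for a nonlinear complementarity problem traces a piecewise linear path by pivoting. We ask how the worst-case number of pivots depends on the sparsity graph of the Jacobian, when the Jacobian is a P-matrix.

The question is answered, up to constant factors in the exponent, for every infinite minor-closed class of graphs. With $N$ variables the number of pivots is either $2^{\Theta(N)}$ or $2^{\Theta((\log N)^j)}$, where $j$ is a positive integer determined by explicit excluded minors. Every $j$ occurs.

The same rates are attained by quadratic programs on the nonnegative orthant whose Hessians are arbitrarily close to the identity.

## 1. Introduction.

This paper determines how sparsity limits the cost of the path search of Ralph (1994). For a smooth function $F$, the nonlinear complementarity problem
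$$z\ge 0,\qquad F(z)\ge 0,\qquad \langle z,F(z)\rangle=0$$
is equivalent to the normal equation $F_+(x)\overset{\rm def}{=}F(x_+)+x-x_+=0$, where $x_+$ is the positive part of $x\in\mathbb R^N$. Let $x^0$ be the current iterate and $M=\nabla F(x^0_+)$. The next iterate is sought on the *Newton path* $p$, defined by
$$M_+(p(t))=M_+(x^0)-tF_+(x^0),\qquad 0\le t\le 1. \tag{1}$$
We assume throughout that $M$ is a P-matrix, that is, has positive principal minors. This holds, for instance, if $F$ is strongly monotone. The path then exists and is piecewise linear, and Ralph's implementation spends one pivot on each orthant it crosses.

Ralph warns that this implementation may inherit the exponential behavior of Lemke's algorithm. The entries of $M$ and the direction $F_+(x^0)$ change between iterations and are hard to control. The sparsity graph, in which $u$ and $v$ are adjacent if $M_{uv}$ or $M_{vu}$ may be nonzero, is known in advance. So it is natural to ask: *which sparsity graphs force the Newton path to be short, and how short?*

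The worst-case pivot count does not increase when an edge of the graph is deleted or contracted (Proposition 4). We therefore consider classes $\mathcal G$ that are closed under taking minors and contain arbitrarily large graphs. Two families of graphs decide the matter. The first consists of the chains of $k$ triangles, $\Delta(k)$. The second starts with a caterpillar $W_1(k)$, which is a path of $k$ vertices, called the spine, each carrying $k$ leaves. Then $W_{j+1}(k)$ is a new spine of $k$ vertices, each joined to the whole spine of its own copy of $W_j(k)$.

Theorem 17 gives the worst-case number of pivots for $N$ variables and graphs in $\mathcal G$.

* If $\mathcal G$ contains every $\Delta(k)$, the number is $2^{\Theta(N)}$.
* Otherwise it is $2^{\Theta((\log N)^j)}$, where $j$ is the least positive integer such that $\mathcal G$ omits some $W_j(k)$.

Thus the count is polynomial exactly when some caterpillar is excluded. Rates such as $2^{\sqrt N}$ or $N^{\log\log N}$ cannot occur for these classes. The upper bounds also hold with any fixed number of parameters in place of $t$.

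The powers of $\log N$ have a simple source. On a graph of bounded treewidth, letting the parameters enter every equation, rather than enter through a few vertices, costs at most a factor $O(\log N)$ in the exponent. But a variable acts as a parameter for all its neighbors. The factor can therefore be paid again at each level of nesting, and the graphs $W_j(k)$ turn out to be the only way in which this happens.

We turn to related work. Murty (1978) showed that a line can cross all $2^N$ complementary cones of a P-matrix. Exponential examples are known for symmetric positive definite matrices (Fathi 1979) and for the lasso (Mairal and Yu 2012). Polynomial pivot bounds are known under algebraic conditions on the matrix and the direction (Pang and Chandrasekaran 1985; Adler, Cottle and Pang 2016). In (1) the direction is dictated by the residual.

Sparsity has mostly been used to design other algorithms. Gärtner and Sprecher (2012) solve tridiagonal and Hessenberg P-matrix problems in polynomial time. Their observation that a variable at its bound decouples the system underlies the first step of Proposition 16. Del Pia and Khajavirad (2026) and Bhathena, Fattahi, Gómez and Küçükyavuz (2026) study box-constrained and mixed-integer quadratic programs on graphs of small treewidth. These results concern the cost of solving one problem, rather than the length of a pivoting path.

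The closest counting result is the $N^{\Theta(\log N)}$ bound for parametric shortest paths (Gusfield 1980; Carstensen 1983), whose upper half extends to several parameters (Barth, Funke and Proissl 2022). Lemma 14 adapts Gusfield's halving argument to separators that carry continuous variables. Proposition 12 borrows the idea of applying a construction and then undoing it from Carstensen, and from Mulmuley and Shah (2001). The graph theory rests on the bridge-depth of Bougeret, Jansen and Sau (2020), introduced for the vertex cover problem.

The paper is arranged as follows.

§2. Notation and preliminary results.
§3. Motivation: long paths for matrices near the identity.
§4. Upper bounds and the classification.
§5. Applications.

## 2. Notation and preliminary results.

Matrix norms are spectral norms, and $M_+(x)=Mx_++x-x_+$. If $M$ is a P-matrix then $M_+$ is a homeomorphism (Samelson, Thrall and Wesler 1958). Principal submatrices and Schur complements of P-matrices are P-matrices (Cottle, Pang and Stone 1992). So is any block triangular matrix whose diagonal blocks are P-matrices.

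Graphs are finite and simple. In a graph $G$ with vertex set $V$, we write $G[K]$ for the subgraph induced by $K$, and call $K$ connected if $G[K]$ is. The set of neighbors of a vertex $v$ is $\Gamma(v)$. We put $\Gamma(K)=\bigcup_{v\in K}\Gamma(v)$ and $\partial K=\Gamma(K)\setminus K$. Throughout, $N\ge2$ is an upper bound on $|V|$.

**Definition 1.** Let $K,S\subset V$ and $d\ge1$. A *$d$-parameter problem on $K$ with sources in $S$* is a system
$$M_+(x)=q+R\xi,\qquad x\in\mathbb R^K,\quad \xi\in\mathbb R^d. \tag{2}$$
Here $M$ is a P-matrix, $M_{uv}=0$ for distinct nonadjacent $u,v$, and the rows of $R$ outside $S$ vanish. Its solution is denoted $x(\xi)$, and $z(\xi)=x(\xi)_+$.

The problem is *regular* at $\xi$ if $x(\xi)$ has no zero entry. The sign vector of $x(\xi)$ is then a *pattern* of the problem. The largest number of patterns of such a problem is $\Pi_d(K,S)$. We put $\Pi_d(\emptyset,S)=1$ and $\Pi_d(G)=\Pi_d(V,V)$.

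On each orthant, (2) is a nonsingular linear system. Two consequences will be used without comment. First, the points $\xi$ with a given pattern form an open convex set, on which $x(\xi)$ is affine. Second, at a regular point the solution and its derivative depend continuously on the data, so patterns survive small changes of $(M,q,R)$.

The next lemma is a variant of the standard proof of the fractional Helly theorem (Matoušek 2002, §8.1).

**Lemma 2.** *Let $\mathcal Q_1,\dots,\mathcal Q_n$, $n\ge d$, be finite indexed families of convex sets in $\mathbb R^d$. Suppose no point lies in more than $\omega$ members of any one family. Let $\mathcal S$ be a set of $n$-tuples, with one member from each family, such that each tuple has nonempty intersection. Then*
$$|\mathcal S|\le \omega^{n-d}\sum_{|L|=d}|\mathcal S_L|,$$
*where $\mathcal S_L$ is the projection of $\mathcal S$ on the positions in $L\subset\{1,\dots,n\}$.*

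PROOF. Choose a point in each intersection, and replace every set by the convex hull of the chosen points in it. The hypotheses persist and the sets are now compact.

Given a tuple, let $a$ be the lexicographically least point of its intersection. The points lexicographically smaller than $a$ form a convex set that misses this intersection. By Helly's theorem, it already misses the intersection of some $d$ members of the tuple. These $d$ members determine $a$. Each other member contains $a$, so there are at most $\omega$ choices for it. □

**Lemma 3.** *For nonempty $K$ and $v\in K$,*
$$\Pi_d(K,S)\le 2\,\Pi_{d+1}\big(K\setminus\{v\},\,S\cup\Gamma(v)\big),\qquad 
\Pi_d(K,S)\le\Big(N\max_C\Pi_d(C,S)\Big)^d,$$
*where $C$ runs over the components of $G[K]$.*

PROOF. For the first bound, record the sign of $x_v$ and treat $(x_v)_+$ as a new parameter in the other rows. The second is trivial if there are at most $d$ components. Otherwise apply Lemma 2, with $\omega=1$, to the regions of the patterns of the components. □

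The next result explains why minors are the appropriate language. It is not needed for the later proofs.

**Proposition 4.** *If $G'$ is a minor of $G$, then $\Pi_d(G')\le\Pi_d(G)$.*

PROOF. A deleted edge can be given zero entries, and a deleted vertex $v$ the equation $x_v=1$. So let $G'$ arise by contracting an edge $uv$ into $u$, and take a problem (2) on $G'$.

Let $E$ be the matrix that extends a vector by copying coordinate $u$ to $v$. Choose $A$, with sparsity graph in $G$, such that $E^TAE=M$. Put $a=e_u-e_v$ and $M^\kappa=A+\kappa aa^T$. A principal minor of $M^\kappa$ that avoids $u$ and $v$ is a principal minor of $M$. Any other is affine in $\kappa$, with slope equal to a principal minor of $M$ or to 1. When it involves both $u$ and $v$, this is seen by congruence with $[E,e_v]$. So $M^\kappa$ is a P-matrix for large $\kappa$.

Write $y=q+R\xi$, $z=x_+$ and $w=x_+-x$, and let a tilde denote extension by zero. Use the right side $\tilde y+Ae_v-\kappa a$ for $M^\kappa$. Seek a solution with positive part $Ez+(1+\sigma/\kappa)e_v$ and negative part $\tilde w$. The equation becomes
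$$AEz-\tilde w-\sigma a+(\sigma/\kappa)Ae_v=\tilde y.$$
The kernel of $E^T$ is spanned by $a$. So at $\kappa=\infty$ this equation says $M_+(x)=y$ and determines $\sigma$, and it is nonsingular in $(x,\sigma)$ on each orthant. Every pattern therefore survives for large $\kappa$. □

**Definition 5.** The graph $\Delta(k)$ is the union of the triangles $\{v_{i-1},v_i',v_i\}$, $i=1,\dots,k$.

The graph $W_0(k)$ consists of $k$ isolated vertices, all of which form its *spine*. For $j\ge1$, $H_j(k)$ is $W_{j-1}(k)$ together with a new vertex, the *hub*, adjacent to every spine vertex. The graph $W_j(k)$ consists of $k$ disjoint copies of $H_j(k)$ whose hubs are joined in a path, its *spine*.

Thus $H_1(k)$ is a star, and $W_{j-1}(k)$ has at most $(2k)^j$ vertices.

A *tree of bridges* of $G$ is a nonempty subtree none of whose edges lies on a cycle of $G$. A single vertex qualifies. The *bridge-depth* $\operatorname{bd}(G)$ is 0 for the empty graph, and is the maximum over components for a disconnected graph. For connected $G$ it is $1+\min_T\operatorname{bd}(G-T)$, taken over trees of bridges $T$. We quote two results.

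**Theorem 6.** (1) (Bougeret, Jansen and Sau 2020, Proposition 3.2 and §4.) *Bridge-depth does not increase under taking minors, and is at least the treewidth. It is bounded by a function of the largest $n$ for which $G$ has disjoint connected sets $S_0,\dots,S_n$ with at least two edges between each consecutive pair.*

(2) (Bodlaender 1989.) *A graph of treewidth at most $b$ has a rooted binary tree decomposition of height $O(\log N)$ whose bags have at most $3b+3$ vertices.*

**Lemma 7.** *The graphs with no $\Delta(k)$ minor have bridge-depth bounded in terms of $k$.*

PROOF. It suffices to find a $\Delta(k)$ minor given sets $S_0,\dots,S_{3k}$ as in Theorem 6(1). Two edges between $S_1$ and $S_2$ have distinct ends in one of these sets, by symmetry in $S_1$. Split $S_1$ into two connected parts that separate these ends. Merge a part adjacent to $S_0$ into $S_0$, and merge $S_2$ into $S_3$. The two enlarged sets and the remaining part form a triangle. Repeat with $S_3,\dots,S_6$, and so on. □

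## 3. Motivation: long paths for matrices near the identity.

We begin with the examples, which show what the upper bounds must allow for. Fix $\theta\in(0,1)$, and call $M$ *admissible* if it is symmetric and $\|M-I\|<\theta$. It is easier to construct systems in which information flows one way, and to make them symmetric afterwards.

**Lemma 8.** *Let $L$ be block lower triangular with admissible diagonal blocks. Arbitrarily near $L$ there is a matrix $L'$, with the same sparsity graph, such that $DL'D^{-1}$ is admissible for some positive diagonal $D$.*

PROOF. Write $L=L_0+E$, with $L_0$ the block diagonal part, and let $D$ equal $\rho^iI$ on the $i$th block. As $\rho\downarrow0$, both $E_\rho=DED^{-1}$ and $D^{-1}E_\rho^TD$ tend to zero. Take $L'=L+D^{-1}E_\rho^TD$, for which $DL'D^{-1}=L_0+E_\rho+E_\rho^T$. □

Since $(DL'D^{-1})_+(Dx)=DL'_+(x)$, this scaling preserves patterns and the set of sources.

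Triangles allow the familiar iteration of the tent map (cf. Telgarsky 2016).

**Proposition 9.** *Some one-parameter problem on $\Delta(k)$ with admissible matrix has at least $2^k$ patterns.*

PROOF. Consider the unit lower triangular system
$$x_0=t,\qquad x_i'=2(x_{i-1})_+-1,\qquad x_i=2(x_{i-1})_+-2(x_i')_+\qquad(i=1,\dots,k).$$
For $t\in[0,1]$ we have $x_i=1-|2x_{i-1}-1|$. The system is regular on each interval $(l2^{-k},(l+1)2^{-k})$, $0\le l<2^k$. These intervals give all $2^k$ sign vectors of $(x_1',\dots,x_k')$. Now apply Lemma 8. □

On $W_j(k)$ we shall instead extract the digits of $t$. Let $Y\subset\mathbb R$ be finite. If a function is affine near each point of $Y$, its *jet* is the list of its values and slopes on $Y$.

**Definition 10.** Fix $k$. A *device of level $j$* is a problem $M_+(x)=q+tr$ on $W_j(k)$, with $M$ admissible and $r$ supported on the spine. Its *response* is $\phi(t)=\langle r,z(t)\rangle$. Its *outputs* are the functions $\langle c,z(t)\rangle+\beta t+\gamma$ with $c$ supported on the spine.

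*Level $j$ counts to $n$* if, for each finite $Y\subset(0,n)\setminus\mathbb Z$, the jet of $\lfloor t\rfloor$ on $Y$ is a limit of jets of outputs of level $j$ devices regular on $Y$.

A device attached symmetrically to a hub returns its response, and not an output of our choice. The next lemma shows that two responses will do instead.

**Lemma 11.** *Suppose level $j$ counts to $n$, and let $Y\subset(0,n)\setminus\mathbb Z$ be finite. Then the jet of $\lfloor t\rfloor$ is a limit of jets of functions*
$$\lambda_1\phi_1(t)+\lambda_2\phi_2(t)+\beta t+\gamma,$$
*where $\phi_1,\phi_2$ are responses of level $j$ devices regular on $Y$.*

PROOF. Let $g(t)=\langle c,z(t)\rangle+\beta t+\gamma$ be an output of a device regular on $Y$. Let $\phi_\eta$ be the response after $r$ is replaced by $r+\eta c$.

Near a point of $Y$, and for small $\eta$, the set $B$ of positive coordinates is constant. Let $P$ be the symmetric matrix $M_{BB}^{-1}$, padded with zeros. Then
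$$\phi_\eta(t)=\big\langle r+\eta c,\;P(q+t(r+\eta c))\big\rangle .$$
As $\eta\to0$, the jet of $(\phi_\eta-\phi_0)/\eta+2\beta t+\gamma$ therefore tends to that of
$$\langle c,Pq\rangle+2t\langle c,Pr\rangle+2\beta t+\gamma=g(t)+tg'(t).$$
This function has slope $2g'(t)$. So if the jet of $g$ is near $(\lfloor t\rfloor,0)_{t\in Y}$, this jet is near it too. □

**Proposition 12.** *Let $m\ge1$ and $k=5^m$. Each level $j\ge0$ counts to $2^{m^{j+1}}$. In particular, some one-parameter problem on $W_j(5^m)$ with admissible matrix has at least $2^{m^{j+1}}$ patterns.*

PROOF. Unused vertices are always given the equation $x_v=1$. At level 0 take $M=I$, and let $\delta>0$ be smaller than the distance from $Y$ to $\mathbb Z$. Near $Y$,
$$\lfloor t\rfloor=\frac1\delta\sum_{i=1}^{2^m-1}\big[(t-i+\delta)_+-(t-i)_+\big],$$
which is an output using fewer than $k$ vertices.

Now suppose level $j-1$ counts to $n$. We show that level $j$ counts to $n^m$. Fix a finite set $Y\subset(0,n^m)\setminus\mathbb Z$.

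*Programs.* A *program* transforms a jet $y$ on $Y$ by a sequence of steps of two kinds.

(A) Replace $y$ by $\alpha y+\beta t+\gamma$, for real constants $\alpha,\beta,\gamma$.

(B) Replace $y$ by the solution $\hat y$ of $\hat y=y+\epsilon\phi(\hat y)$. Here $\phi$ is the response of a level $j-1$ device $(M,q,r)$, and $\epsilon>0$ is small enough that
$$\begin{pmatrix}1&-\sqrt\epsilon\,r^T\\-\sqrt\epsilon\,r&M\end{pmatrix} \tag{3}$$
is admissible.

Since (3) is positive definite, all slopes of $\epsilon\phi$ are less than 1. So the values $\hat y(t)$ are well defined. We permit step (B) only when its device is regular at every $\hat y(t)$, $t\in Y$, in which case the slopes of $\hat y$ are defined too. A program permitted at $y$ is permitted at all nearby jets, and its result depends continuously on $y$.

The *cost* of a program is its number of steps (B). Say that $y^*$ is *reachable* from $y$ at cost $\ell$ if programs of cost at most $\ell$ take $y$ arbitrarily near $y^*$. The jets reachable at a given cost form a closed set. Reachability is also transitive, with costs adding: choose the second program first, and use its continuity to choose the first.

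Say that a function $a$ *can be added at cost $\ell$* if $y+\lambda a$ is reachable from $y$ at that cost, for every jet $y$ and every real $\lambda$.

*Extracting one digit.* Suppose $a$ can be added at cost $\ell$, and $a(Y)\subset(0,n)\setminus\mathbb Z$. Let $\phi$ be the response of a level $j-1$ device regular on $a(Y)$. Given $\lambda\ne0$, take a small $\delta$ of the same sign. Use step (B) with $\epsilon=\lambda\delta$ as the third step of
$$y\;\to\;\delta y\;\to\;a+\delta y\;\to\;a+\delta y+\lambda\delta\,\phi\circ a+O(\delta^2).$$
This step is permitted for small $\delta$, because its result tends to $a$. Now add $-a$, divide by $\delta$, and let $\delta\to0$. We find that $\phi\circ a$ can be added at cost $2\ell+1$.

Apply Lemma 11 on the set $a(Y)$. It expresses the jet of $a-\lfloor a\rfloor$ as a limit of combinations of $a$, a constant, and two functions $\phi\circ a$. Hence $a-\lfloor a\rfloor$ can be added at cost $\ell+2(2\ell+1)=5\ell+2$.

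Put $u_i(t)=t-n^i\lfloor t/n^i\rfloor$. Near $Y$ we have $u_m=t$, which can be added at cost 0. For $1\le i\le m$, the function $a=u_i/n^{i-1}$ satisfies $a(Y)\subset(0,n)\setminus\mathbb Z$ and
$$u_{i-1}=n^{i-1}(a-\lfloor a\rfloor).$$
After $m$ rounds, $\lfloor t\rfloor=t-u_0$ is reachable from the zero jet at cost $(5^m-1)/2<k$.

*From programs to devices.* Take a program of cost less than $k$, started at zero. Let $\hat y_i$ be the result of its $i$th step (B), and write the input of that step as $\alpha_i\hat y_{i-1}+\beta_it+\gamma_i$, with $\alpha_1=0$. Choose $C$ such that every $\hat y_i+C$ is positive on $Y$.

Assign to this step the $i$th spine vertex $v_i$ of $W_j(k)$, and the copy $B_i$ of $W_{j-1}(k)$ attached to it. With $(M,q,r,\epsilon)$ the data of the step, impose
$$\begin{aligned}
x_{v_i}-\sqrt\epsilon\,\langle r,(x_{B_i})_+\rangle-\alpha_i(x_{v_{i-1}})_+&=\beta_it+\gamma_i+(1-\alpha_i)C,\\
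M_+(x_{B_i})-\sqrt\epsilon\,r\,(x_{v_i})_+&=\sqrt\epsilon\,(q-Cr).
\end{aligned}$$
The matrix of this system is block lower triangular with diagonal blocks (3), so the solution is unique. Near $Y$ it is given by $x_{v_i}=\hat y_i+C$, with $x_{B_i}$ equal to $\sqrt\epsilon$ times the solution of the step's device at $\hat y_i$.

Thus the system is regular on $Y$, and $t$ enters only its spine rows. The result of the program is an affine function of $t$ and the last spine variable used. By Lemma 8 its jet is a limit of jets of outputs of level $j$ devices regular on $Y$. This completes the induction.

Finally, let $Y$ consist of the half-integers in $(0,2^{m^{j+1}})$. Choose an output whose values and slopes on $Y$ are within $1/4$ of those of $\lfloor t\rfloor$. If two points of $Y$ had the same pattern, the output would be affine between them. Its slope would then be at most $1/4$ and its difference quotient at least $1/2$, which is impossible. □

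## 4. Upper bounds and the classification.

Let $K$ be connected and let $T$ be a tree of bridges of $G[K]$. Each component of $G[K]-T$ is adjacent to exactly one vertex of $T$, since otherwise an edge of $T$ would lie on a cycle. For $v\in T$, let $B_v$ be the union of the components adjacent to $v$, and put $\bar v=\{v\}\cup B_v$. The sets $\bar v$ partition $K$.

We first show that a tree of bridges costs little when it has few sources.

**Lemma 13.** *In this situation, let $S\subset T$ and $\Lambda=\max_{v\in T}\Pi_1(B_v,\Gamma(v))$. Then, for every $d$,*
$$\Pi_d(K,S)\le(2N\Lambda)^{|S|}.$$

PROOF. Take a problem (2). By a perturbation that preserves its patterns, we may assume that $q$ is *generic*: for each $E\subset K$, the vector $q_E$ lies in no proper subspace of $\mathbb R^E$ spanned by columns of $[M,I]$ restricted to the rows $E$.

Let $X$ be the set of all $x$ satisfying the rows $K\setminus S$ of $M_+(x)=q$. It contains $x(\xi)$ for every $\xi$. In these rows, a nonzero coordinate $x_i$ multiplies column $i$ of $M$ or of $I$, according to its sign. Call $x\in X$ *basic* if these columns are independent.

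The columns span, by genericity, so a basic point has exactly $|S|$ zero entries. It therefore lies in $2^{|S|}$ closed orthants. As in linear programming, every closed orthant that meets $X$ contains a basic point. So it suffices to show that there are at most $(N\Lambda)^{|S|}$ basic points.

*Critical values.* The rows $B_v$ determine $x_{B_v}$ from $x_v$. Call a value of $x_v$ *critical* if the resulting $x_{\bar v}$ has a zero entry. By genericity in the rows $B_v$, there is then exactly one zero entry, and the columns of the other entries form a basis.

So the sign vector of $x_{\bar v}$ determines the critical value, and there are finitely many such values. None is negative, because a negative $x_v$ has a zero column in these rows. The positive ones cut $(0,\infty)$ into intervals on which $x_{B_v}$ has distinct patterns. Counting zero, $v$ has at most $\Lambda$ critical values.

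For a basic point $x$, let $J$ be the set of $v\in T$ with $x_v$ critical. Then $|J|=|S|$, so there are at most $(N\Lambda)^{|S|}$ possibilities for $(J,x_J)$. It remains to show that $x'\in X$ and $x'_J=x_J$ imply $x'=x$.

*A determinant on the tree.* For a diagonal matrix $D$ with entries in $[0,1]$, put $A(D)=MD+I-D$. This is a P-matrix, since its principal minors are affine in each $D_{ii}$ and are positive when every $D_{ii}$ is 0 or 1.

Let $\hat A(D)$ be the Schur complement obtained by eliminating $K\setminus T$. It is a P-matrix indexed by $T$. Each $B_v$ is adjacent only to $v$, so the elimination changes only diagonal entries. Hence $\hat A(D)_{uv}=M_{uv}D_{vv}$ for $u\ne v$.

Let $\tau(D)$ be the minor of $\hat A(D)$ with rows $T\setminus S$ and columns $T\setminus J$. A nonzero term in its expansion consists of $|J|$ disjoint paths in $T$ from $J$ to $S$, some possibly of length zero, and a permutation of the remaining vertices.

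A tree has at most one such system of paths. Indeed, each edge is used at most once. Whether it is used, and in which direction, is decided by comparing the numbers of vertices of $J$ and of $S$ on one side of it. If there is no such system, then $\tau$ is identically zero. Otherwise
$$\tau(D)=\pm\det\hat A(D)_{UU}\prod_{u\to v}M_{uv}D_{vv}, \tag{4}$$
where the product runs over the arcs of the paths and $U$ is the set of vertices off the paths. The determinant in (4) is positive.

*Uniqueness.* Let $D^0_{ii}$ be 1 where $x_i>0$, and 0 elsewhere. We claim that $\tau(D^0)\ne0$. Otherwise there is a nonzero vector $\delta$ such that $A(D^0)\delta$ vanishes outside $S$, and $\delta$ vanishes on $\bar v$ for every $v\in J$. This $\delta$ is supported on the nonzero entries of $x$, which contradicts the independence of their columns.

Now write $x_+-x'_+=D(x-x')$ with $D$ as above. We can take $D_{ii}>0$ wherever $x_i>0$. By (4), $\tau(D^0)\ne0$ then implies $\tau(D)\ne0$. But $A(D)(x-x')$ vanishes outside $S$, and $(x-x')_J=0$. Hence $x_T=x'_T$, and so $x=x'$. □

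The next lemma measures the price of allowing sources everywhere.

**Lemma 14.** *Let $G$ have treewidth at most $b$. Put $w=3b+3$ and*
$$\Omega=\max\big\{\Pi_w(K,\Gamma(\partial K)) : K\subset V,\ |\partial K|\le w\big\}.$$
*Then $\Pi_d(G)\le(2^{w+2}\Omega)^{dh}$ for some $h=O(\log N)$.*

PROOF. Take the decomposition of Theorem 6(2). By adding empty bags, make it a complete binary tree of height $h=O(\log N)$ whose leaves are empty.

For a node $\nu$, let $K_\nu$ consist of the vertices that occur in bags at or below $\nu$, but not in the bag of its parent. Then $K_\nu=V$ at the root, $K_\nu=\emptyset$ at a leaf, and $|\partial K_\nu|\le w$. Also, $K_\nu$ consists of the sets of its two children and at most $w$ further vertices.

Fix a problem (2) on $G$. For $K=K_\nu$ and $s\in\{-,+\}^K$, let $Q_{\nu,s}$ be the set of $\xi$ for which the solution of
$$(M_{KK})_+(x_K)=(q+R\xi)_K-M_{K,\partial K}\,\zeta \tag{5}$$
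has pattern $s$ for some $\zeta\in\mathbb R^{\partial K}$. It is the projection of a convex set, hence convex. For fixed $\xi$, (5) is a problem with parameters $\zeta$ and sources in $\Gamma(\partial K)$. So for each $\nu$, no point lies in more than $\Omega$ of the sets $Q_{\nu,s}$.

Given $d$ nodes of height $i$, not necessarily distinct, count the distinct tuples obtained by restricting the patterns of (2) to their sets $K_\nu$. Let $n_i$ be the largest such count. Then $n_0=1$, and $n_h$ is the number of patterns.

A tuple at height $i$ is determined by the tuple for the $2d$ children and at most $wd$ further signs. The $2d$ sets $Q_{\nu,s}$ belonging to the children have a common point, namely any $\xi$ with the original pattern. Lemma 2 gives
$$n_i\le 2^{wd}\binom{2d}{d}\Omega^d\,n_{i-1}\le(2^{w+2}\Omega)^d\,n_{i-1}.\qquad\square$$

To alternate between these two lemmas, we must locate the complicated parts of a graph relative to its sources. Fix $j,k\ge1$. An *$S$-chain* in $K$ is a sequence of disjoint connected subsets of $K$ such that consecutive sets are adjacent, and each set meets $S$ and contains an $H_j(4k)$ minor. Let $\mu(K,S)$ be the largest number of sets in an $S$-chain in $K$.

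**Lemma 15.** (1) $\mu(K,S\cup S')\le\mu(K,S)+\mu(K,S')$.

(2) *If $\mu(V,V)\ge k$, then $G$ has a $W_j(k)$ minor. If $v\notin K$ and $\mu(K,\Gamma(v))\ge k$, then $G$ has an $H_{j+1}(k)$ minor.*

(3) *If $K$ is connected and $\mu(K,S)\ge1$, then any two longest $S$-chains in $K$ share a vertex.*

PROOF. (1) In an $(S\cup S')$-chain, the sets that meet $S$ can absorb the others, one neighbor at a time, to form an $S$-chain. The same holds for $S'$.

(2) In each of $k$ sets of a chain, choose an $H_j(4k)$ minor whose branch sets cover the set. Mark at most three vertices: the ends of edges linking the set to the previous and next sets and, for the second assertion, a neighbor of $v$.

Apart from its hub, $H_j(4k)$ consists of $4k$ connected limbs, each adjacent to the hub. They are leaves if $j=1$, and copies of $H_{j-1}(4k)$ otherwise. Merge into the hub the limbs containing marked vertices. At least $4k-3$ limbs remain, in at most four runs, so some $k$ of them are consecutive. They give an $H_j(k)$ minor whose hub contains all the marked vertices. The $k$ hubs so obtained form a path, and in the second case each is adjacent to $v$.

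(3) This is the classical argument for longest paths, also used by Bougeret, Jansen and Sau. Join two disjoint chains of length $m$ by a shortest path, and add the interior of the path to the set where it starts. Following the longer part of each chain gives a chain of length at least $2\lceil(m+1)/2\rceil>m$. □

**Proposition 16.** *Let $j,k,d\ge1$ and $b,m\ge0$. There is a constant $C$, depending only on these numbers, such that the following hold whenever $\operatorname{bd}(G)\le b$.*

(a) *If $G$ has no $H_j(k)$ minor, then $\log\Pi_d(G)\le C(\log N)^j$.*

(b) *If $G$ has no $H_{j+1}(k)$ minor and $\mu(K,S)\le m$, then $\log\Pi_d(K,S)\le C(\log N)^j$.*

PROOF. We prove (a) for $j=1$. We then show that (a) for $j$ implies (b) for $j$, and that (b) for $j$ implies (a) for $j+1$. Each statement is proved for all values of the other constants.

*Step 1: (a) for $j=1$.* Take a pattern $s$ of a problem (2), and a vertex $i$. Let $Z$ be the component containing $i$ of the subgraph induced by $i$ and the positive vertices of $s$.

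In the linear system belonging to $s$, the rows $Z$ involve only $x_Z$. By Cramer's rule, $x_i$ is a positive multiple of the determinant of $M_{ZZ}$ with column $i$ replaced by $(q+R\xi)_Z$. This affine function of $\xi$ depends only on the pair $(i,Z)$.

As $G$ has no star with $k$ leaves as a minor, $|\partial Z|<k$. Since $i$ and $\partial Z$ determine $Z$, there are at most $n=(N+1)^k$ such affine functions. The region of each pattern is open and is defined by the signs of some of them. It therefore contains an open cell of the arrangement of their zero hyperplanes. Different regions are disjoint, so $\Pi_d(G)\le(n+1)^d$.

*Step 2: (a) implies (b).* Call a quantity *small* if its logarithm is $O((\log N)^j)$. The two inequalities of Lemma 3 preserve smallness. By Lemma 15(2),
$$\mu(K',\Gamma(v))<k\qquad\text{whenever }v\notin K'. \tag{6}$$

We use induction on $\operatorname{bd}(G[K])$, for all $d$ and $m$ together. The empty set is trivial, and by Lemma 3 we may assume that $K$ is connected. Choose a tree of bridges $T$ whose deletion lowers the bridge-depth of $G[K]$. The induction hypothesis then applies to subsets of every $B_v$.

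For a subtree $T'$ of $T$, let $\bar T'=\bigcup_{v\in T'}\bar v$. We prove the following by a second induction, on $m'$:

> If $\mu(\bar T',S)\le m'$ and $S'\subset T'$, then $\Pi_{d'}(\bar T',S\cup S')$ is small, with a constant that may also depend on $m'$, $d'$ and $|S'|$.

The case $T'=T$, $S'=\emptyset$ gives (b).

Suppose $\mu(\bar T',S)=0$. As $\bar T'$ is connected, either it has no $H_j(4k)$ minor or it misses $S$. In the first case apply (a). In the second, all its sources lie in $S'$, and Lemma 13 applies. The number $\Lambda$ there is small, by (6) and the first induction.

Suppose next that $\mu(\bar T',S)=m'\ge1$. For each longest $S$-chain in $\bar T'$, the vertices $v$ such that $\bar v$ meets the chain form a subtree of $T'$. These subtrees intersect pairwise by Lemma 15(3), so they have a common vertex $v$. Thus $\mu(\bar T'\setminus\bar v,S)<m'$.

Delete $v$ and pass to components by Lemma 3. This adds one parameter, and adds $\Gamma(v)$ to the sources. There are two kinds of component.

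* A component inside $B_v$ has sources in $S\cup\Gamma(v)$. By (6) and Lemma 15(1), its chains for this source set have length at most $m'+k$. The first induction applies.
* Any other component is $\bar T''$, for a component $T''$ of $T'-v$. It contains exactly one neighbor of $v$, which lies in $T''$. Add that neighbor to $S'\cap T''$. The second induction applies.

*Step 3: (b) for $j$ implies (a) for $j+1$.* Let $G$ have no $H_{j+1}(k)$ minor. Its treewidth is at most $b$, by Theorem 6(1). If $|\partial K|\le w=3b+3$, then (6) and Lemma 15(1) give $\mu(K,\Gamma(\partial K))\le wk$. By (b), the number $\Omega$ of Lemma 14 satisfies $\log\Omega=O((\log N)^j)$. That lemma now gives $\log\Pi_d(G)=O((\log N)^{j+1})$. □

We can now state the main result. For a class $\mathcal G$, let $\Pi_d(\mathcal G,N)$ be the maximum of $\Pi_d(G)$ over $G\in\mathcal G$ with at most $N$ vertices.

**Theorem 17.** *Let $\mathcal G$ be a minor-closed class containing arbitrarily large graphs, and fix $d\ge1$.*

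(1) *If $\mathcal G$ contains every $\Delta(k)$, then*
$$2^{\lfloor(N-1)/2\rfloor}\le\Pi_d(\mathcal G,N)\le2^N.$$

(2) *Otherwise there is a least $j\ge1$ such that $\mathcal G$ omits some $W_j(k)$. For constants $c,C>0$ and all large $N$,*
$$c(\log N)^j\le\log\Pi_d(\mathcal G,N)\le C(\log N)^j.$$

*For each $\theta\in(0,1)$, both lower bounds are attained by one-parameter problems with $M$ symmetric and $\|M-I\|<\theta$.*

PROOF. Part (1) follows from Proposition 9, since there are $2^N$ orthants.

Suppose $\mathcal G$ omits $\Delta(n)$. Then its bridge-depth is bounded, by Lemma 7. For $i\ge2$, the hub of $H_i(2)$ forms a triangle with the hubs of its two copies of $H_{i-1}(2)$. Hence $W_{n+1}(2)$ contains $\Delta(n)$, and $j$ exists.

Choose $k$ with $W_j(k)\notin\mathcal G$, and let $G\in\mathcal G$. Then $G$ has no $H_{j+1}(k)$ minor, since that graph contains $W_j(k)$. Also $\mu(V,V)<k$, by Lemma 15(2). Proposition 16(b), with $K=S=V$, gives the upper bound.

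The class contains every $W_{j-1}(k')$. For $j\ge2$ this follows from the choice of $j$, and for $j=1$ from the presence of arbitrarily large graphs. Let $m$ be the largest integer with $(2\cdot5^m)^j\le N$. Proposition 12 gives at least $2^{m^j}$ patterns on $W_{j-1}(5^m)$, which has at most $N$ vertices. This is the lower bound. □

The theorem does not determine the best constants $c$ and $C$. It is also a worst-case statement over real data. Although the matrices of §3 are well conditioned, their nonzero entries differ greatly in size.

## 5. Applications.

### 5.1. The path search.

Consider the pivoting procedure of Ralph (1994, §5.4), with degeneracy resolved by the usual perturbation of the right side. Each pivot carries the path across one open orthant, and no orthant is visited twice.

**Proposition 18.** *Suppose that $\nabla F(z)$ is a P-matrix with sparsity graph in $G$ for every $z\ge0$. Then each iteration of the forward or backward path search takes at most $\Pi_1(G)$ pivots.*

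*Conversely, let $\mathcal G$ be as in Theorem 17 and let $\theta\in(0,1)$. Its lower bounds are attained by the number of pivots in the first iteration, from an open set of starting points. The function $F$ can be taken to be the gradient of a quadratic whose Hessian $M$ has sparsity graph in $\mathcal G$ and satisfies $\|M-I\|<\theta$.*

PROOF. Equation (1) is a one-parameter problem on $G$, which gives the first assertion.

For the second, take a problem $M_+(x)=q+tr$ from Theorem 17. Change the parameter affinely so that all its patterns occur in $(0,1)$. Put $F(z)=Mz-q-r$ and $x^0=M_+^{-1}(q)$. Then (1) is the given problem.

Since $F$ is affine, $F_+(p(t))=(1-t)F_+(x^0)$. So the descent test holds at every $t\in(0,1]$, and both searches trace the whole path. The patterns persist under small changes of $x^0$. □

Ralph's convergence theorem requires only local invertibility of the approximations. Proposition 18 does not cover that wider class.

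### 5.2. Lemke's algorithm.

Ralph's experiments show that starting from the current basis usually saves pivots over Lemke's algorithm. In the worst case, the two have the same growth rates.

**Proposition 19.** *Let $\mathcal G$ be as in Theorem 17. For P-matrices with sparsity graphs in $\mathcal G$, the worst-case number of pivots of Lemke's algorithm with covering vector $e=(1,\dots,1)^T$ has the growth rate given there, with degeneracy resolved as above. The lower bounds hold for symmetric positive definite matrices.*

PROOF. For a P-matrix, the algorithm traces a problem $M_+(x)=q+te$ as $t$ increases from $-\infty$ to a terminal value. This gives the upper bounds, apart from the initial pivot.

For the lower bounds, take a problem from §3. In Proposition 9, and at level 0, we have $r\ge0$. At higher levels $r$ is supported on spine variables that are positive at all the test points.

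If $r_v<0$, negate row $v$ and replace $z_v$ by $C-z_v$ with $C$ large. This preserves admissibility and the patterns at the test points. So we may assume $r\ge0$, and after a perturbation $r>0$. With $D=\operatorname{diag}(r)^{-1}$, the problem $(DMD,Dq,e)$ has the same patterns. Choose the terminal value of $t$ beyond all the test points. □

### 5.3. Examples.

**Example 20.** Fix $p\ge0$. The graphs that become disjoint unions of paths after deleting at most $p$ vertices form a minor-closed class, which omits $W_1(p+3)$. So tridiagonal P-matrices bordered by $p$ dense rows and columns have Newton paths with polynomially many pivots.

If "unions of paths" is replaced by "forests", the class contains every $W_1(k)$ and omits $W_2(p+2)$. The count becomes $2^{\Theta((\log N)^2)}$. By contrast, the matrices of Proposition 9 are pentadiagonal, and they already need exponentially many pivots.

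**Example 21.** Every exponent occurs. Example 20 gives $j=1$. For $b\ge1$, let $\mathcal G_b$ be the class of graphs of bridge-depth at most $b$.

The graph $W_1(k)$ is a tree, and deleting the spine of $W_i(k)$ leaves copies of $W_{i-1}(k)$. Hence $\operatorname{bd}(W_i(k))\le i$. For $i\ge2$, every tree of bridges of $H_i(2)$ misses one of its two copies of $H_{i-1}(2)$, so $\operatorname{bd}(H_i(2))\ge i$.

Thus $\mathcal G_b$ contains every $W_b(k)$ and omits $W_{b+1}(2)$. Its worst-case pivot count is $2^{\Theta((\log N)^{b+1})}$.
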